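# Where the Extreme Eigenvalues of Gaussian Random Matrices Stop Being Independent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far into the large deviation regime the smallest and largest eigenvalues of an $N\times N$ Gaussian random matrix remain independent, for every fixed Dyson index $\beta\ge1$. Place two walls at depths $u,v\ge0$ inside the edges $\mp\sqrt{2N}$ of the semicircle. The probability that all eigenvalues lie between the walls is asymptotic to the product of the two one-wall probabilities if and only if $(u+N^{-1/6})(v+N^{-1/6})\to0$. For fixed $u,v>0$ the ratio tends to $\exp(-\beta u^2v^2/32)$, although each factor is exponentially small in $\sqrt N$. We also find the limiting ratio along the rest of the threshold. These results follow from a uniform comparison showing that one wall acts on the opposite edge of the spectrum as an explicit shift and dilation.

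## I. Introduction

The Gaussian ensembles are the basic solvable models of random matrix theory. Their eigenvalues have joint density proportional to

$$\exp\Big(-\frac\beta2\sum_i\lambda_i^2\Big)\prod_{i<j}|\lambda_i-\lambda_j|^\beta, \tag{1}$$

with $\beta=1,2,4$ for the orthogonal, unitary and symplectic ensembles. Throughout this paper $\beta\ge1$ is any fixed real number. For large $N$ the eigenvalues fill the interval $[-\sqrt{2N},\sqrt{2N}]$, and $\sqrt2N^{1/6}(\lambda_{\max}-\sqrt{2N})$ has the Tracy–Widom limit $F_\beta$ [2, 3].

Dean and Majumdar [1] studied the rare events in which the spectrum is confined by one or two walls. Write $Q_N(\zeta)={\rm Prob}[\lambda_{\min}\ge\zeta]$ and $R_N(\zeta_1,\zeta_2)={\rm Prob}[\lambda_{\min}\ge\zeta_1,\ \lambda_{\max}\le\zeta_2]$. They computed the functions $\theta$ and $\Psi$ in

$$\ln Q_N(z\sqrt N)=-\beta N^2\theta(z)+O(N),\qquad \ln R_N(z_1\sqrt N,z_2\sqrt N)=-\beta N^2\Psi(z_1,z_2)+O(N). \tag{2}$$

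For walls at depths of order $\sqrt N$, their formulas show that the two extremes are strongly dependent. In contrast, typical fluctuations of the extremes, of size $N^{-1/6}$, are asymptotically independent. Bianchi, Debbah and Najim [4] proved this for $\beta=2$, and Bornemann [5] found the first correction in that case, of order $N^{-2/3}$.

How far can independence be extended? The quantity that decides this is

$$X_N(u,v)=\frac{R_N(-\sqrt{2N}+u,\ \sqrt{2N}-v)}{Q_N(-\sqrt{2N}+u)\,Q_N(-\sqrt{2N}+v)}. \tag{3}$$

The errors in (2) are much too large to show where $X_N$ departs from $1$. The expansions to all orders in [6, 7] concern walls at fixed macroscopic positions. The tail estimates of [8, 9] reach intermediate depths, but for one wall only. To our knowledge the threshold has not been determined before, even for $\beta=2$.

Below, $u$ and $v$ may depend on $N$, and $f\ll g$ means $f/g\to0$.

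**Theorem 1.** *Let $u,v\ge0$ and $\Pi_N=(u+N^{-1/6})(v+N^{-1/6})$. Then $X_N\to1$ if and only if $\Pi_N\to0$, and $X_N\to0$ if and only if $\Pi_N\to\infty$. On the threshold the following limits hold.*

*(a) If $uv\to c\in(0,\infty)$ and $\min(u,v)\gg N^{-1/6}$, then $X_N\to\exp(-\beta c^2/32)$.*

*(b) For fixed $s\ge0$ and $x\in\mathbb R$,*

$$X_N\big(sN^{1/6},\,-xN^{-1/6}/\sqrt2\big)\to F_\beta(x-s^2/8)/F_\beta(x).$$

For walls at equal depths, independence thus fails when the depth is of order one, which is $N^{1/6}$ Tracy–Widom widths. The next result gives the strength of the dependence on both sides of the threshold.

**Theorem 2.** *If $u\ge v\gg N^{-1/6}$ and $N^{-1/6}(\ln N)^2\ll u\ll N^{1/2}$, then*

$$-\ln X_N(u,v)=(1+o(1))\,\frac{\beta\sqrt N}{6\sqrt2}\left[\Big(v+\frac{u^2}{8\sqrt{2N}}\Big)^3-v^3\right]. \tag{4}$$

*If also $u^2\ll v\sqrt N$, this equals $(1+o(1))\beta u^2v^2/32$.*

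The mechanism is visible in (4). The left wall moves the right edge outwards by $u^2/(8\sqrt{2N})$, and the steep tail of $\lambda_{\max}$ amplifies this small displacement. Theorem 3 in Section III makes this precise, uniformly up to macroscopic positions of the left wall.

The proof does not expand the three probabilities in (3) separately. It subtracts the loop equations of two gases and uses a monotonicity property to determine the sign of the difference. The ingredients are known: loop equations [10], positive association of eigenvalues [11], and the use of convexity to obtain concentration on successively smaller scales [12].

Section II estimates the forces that the Coulomb gas exerts on its walls. Section III integrates these estimates and proves the theorems. Section IV compares the results with earlier formulas, and Section V concludes.

## II. The Coulomb Gas and the Forces on Its Walls

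Put $x_i=\sqrt{2/N}\,\lambda_i$ and order the particles, $x_1<\dots<x_N$. Their density is proportional to $e^{-W}$, where

$$W=\frac{\beta N}4\sum_ix_i^2-\beta\sum_{i<j}\ln(x_j-x_i).$$

The edges are now at $\pm2$. Let $R(a,b)={\rm Prob}[a\le x_1,\ x_N\le b]$, and let $\langle\cdot\rangle_{a,b}$ be the average conditioned on this event. With $n=\beta N^2/2$, define the forces on the walls by

$$p(a,b)=-n^{-1}\partial_a\ln R\ge0,\qquad q(a,b)=n^{-1}\partial_b\ln R\ge0,\qquad q(a,\infty)=0.$$

Our main object is $\Lambda(a,b)=\ln{\rm Prob}[x_N\le b\mid x_1\ge a]$. It satisfies

$$\partial_a\Lambda=-n\,\delta p,\qquad \partial_b\Lambda=nq,\qquad\text{where }\ \delta p=p(a,b)-p(a,\infty). \tag{5}$$

We use three groups of known facts.

**(F1) Association.** The region $\{a\le x_1<\dots<x_N\le b\}$ is a sublattice, and $\partial_i\partial_jW\le0$ for $i\ne j$. By the FKG inequality [11], increasing functions of the configuration are positively correlated in each conditioned gas. Hence multiplying the density by an increasing factor raises the average of every increasing function. In particular, such averages increase with $a$ and with $b$. It follows that $\delta p\ge0$, that $X_N\le1$, and that the symmetric function $X_N(u,v)$ is nonincreasing in each variable.

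**(F2) Convexity.** The Hessian of $W$ is at least $\beta N/2$. Prékopa's theorem shows that $\ln R$ is concave. The transport–entropy inequality [13] gives

$$|\langle f\rangle_{a,b}-\langle f\rangle_{a,\infty}|\le\|\nabla f\|_\infty\,\big(4|\Lambda(a,b)|/\beta N\big)^{1/2}.$$

**(F3) One edge.** Ledoux and Rider [8] proved that, for $\beta\ge1$ and $0<d\le c$,

$${\rm Prob}[x_N\ge2+d]\le Ce^{-cNd^{3/2}},\qquad {\rm Prob}[x_N\le2-d]\ge c\,e^{-CN^2d^3}.$$

By [3], $N^{2/3}(x_N-2)$ converges in law to $F_\beta$, and $0<F_\beta<1$ everywhere. Since $\ln F_\beta$ is concave by (F2), $F_\beta$ is continuous and strictly increasing.

Fix $A,c_0>0$. In the rest of this section $-3\le a\le A$, $b\ge a+c_0$, and $N$ is large. Positive constants $c,C$ depend only on $\beta,A,c_0$. We set

$$L=\ln N,\qquad \eta=N^{-2/3}L^2,$$

and write $\tau$ for any error of size $O(N^Ce^{-L^2})$.

### A. The Loop Equation and a Comparison of the Forces

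Let $V$ be a bounded Lipschitz vector field with $V_1=V_-$ when $x_1=a$, and $V_N=V_+$ when $x_N=b$, where $V_\pm$ are constants. The density vanishes at collisions, so integration by parts gives

$$\Big\langle\sum_i(\partial_iV_i-V_i\,\partial_iW)\Big\rangle_{a,b}=n\,(V_+q-V_-p). \tag{6}$$

For real $z<a$ put $g_i=1/(x_i-z)$ and $\sigma=2/\beta-1\in(-1,1]$, and define

$$S(z)=\frac1N\sum_ig_i,\qquad Y=S+\frac z2,\qquad H=Y^2+\frac{\sigma}{N}S',\qquad k=\frac1{N(a-z)}.$$

Primes denote derivatives in $z$. Direct calculation gives

$$\sum_i(g_i\,\partial_iW-\partial_ig_i)=n\Big(H+1-\frac{z^2}4\Big),\qquad \partial_iH=-\frac{2g_i^2}N\Big(Y+\frac{\sigma g_i}N\Big). \tag{7}$$

Note that $|\sigma g_i/N|\le k$. Taking $V_i=g_i$ in (6) gives the loop equation

$$\langle H(z)\rangle_{a,b}=P(z):=\frac{z^2}4-1+\frac p{a-z}-\frac q{b-z}. \tag{8}$$

The following inequality is the key step.

**Lemma 1.** *For $z<a$ and finite $b$,*

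$$-\big\langle(k-Y)_+^2\big\rangle_{a,\infty}\ \le\ \frac{\delta p}{a-z}-\frac q{b-z}\ \le\ \big\langle(Y+k)_+^2\big\rangle_{a,b}.$$

*Proof.* By (8), the middle expression equals $\langle H\rangle_{a,b}-\langle H\rangle_{a,\infty}$. Put $H_1=H-(Y+k)_+^2$. By (7),

$$\partial_iH_1=-\frac{2g_i^2}N\Big(\min(Y,-k)+\frac{\sigma g_i}N\Big)\ge0.$$

Thus $\langle H_1\rangle_{a,b}\le\langle H_1\rangle_{a,\infty}$ by (F1), which gives the upper bound. For $H_2=H-(k-Y)_+^2$, the same calculation has $\max(Y,k)$ in place of $\min(Y,-k)$. So $H_2$ is decreasing, which gives the lower bound. ∎

The ratio $\delta p/q$ is therefore determined by the point at which $Y$ changes sign. We first record a rough consequence.

**Lemma 2.** *For finite $b$, $\ q(a,b)\le C|\Lambda(a,b)|^{1/2}/N$.*

*Proof.* At $z=-|a|-3$ we have $Y\le-1\le-k$ for every configuration. Lemma 1 gives $\delta p\le q(a-z)/(b-z)\le(1-c)q$.

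Taking $V_i=1$ in (6) shows that $\bar x=N^{-1}\sum_i x_i$ has mean $p-q$. Hence

$$cq\le q-\delta p=\langle\bar x\rangle_{a,\infty}-\langle\bar x\rangle_{a,b}.$$

Apply (F2), using $|\nabla\bar x|=N^{-1/2}$. ∎

To locate the sign change accurately we need more convexity than (F2) provides. The same function $H$ supplies it.

**Lemma 3.** *Let $z_*<a$ and $\vartheta\ge2k(z_*)$. Suppose that $\Omega=\{Y(z_*)\le-\vartheta,\ S'(z_*)\le M\}$ has positive probability in the gas confined to $[a,b]$. Conditionally on $\Omega$, every smooth bounded $f$ satisfies*

$${\rm Var}f\le\frac2{\beta N\vartheta}\Big\langle\sum_i(x_i-z_*)(\partial_if)^2\Big\rangle. \tag{9}$$

*Proof.* Use the coordinates $\xi_i=(x_i-z_*)^2/2$, so that $\partial_{\xi_i}=g_i\partial_i$ with $g_i=g_i(z_*)$. Both $S(z_*)$ and $S'(z_*)$ are convex functions of $\xi$, so the conditioned domain is convex. The energy in these coordinates is $\widetilde W=W+\sum_i\ln(x_i-z_*)$.

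The off-diagonal entries of its Hessian are $-\beta g_ig_j/(x_i-x_j)^2\le0$. By (7), $\sum_j\partial_{\xi_j}\widetilde W=n(H+1-z_*^2/4)$. The $i$th row sum of the Hessian is therefore

$$n\,g_i\,\partial_iH=-\beta Ng_i^3\Big(Y+\frac{\sigma g_i}N\Big)\ge\frac{\beta N\vartheta}2g_i^3\qquad\text{on }\Omega.$$

A symmetric matrix with nonpositive off-diagonal entries dominates the diagonal matrix of its row sums. The Brascamp–Lieb variance inequality [14] now gives (9). ∎

A Poincaré inequality implies exponential concentration [13]. Thus, if $\frac2{\beta N\vartheta}\sum_i(x_i-z_*)(\partial_if)^2\le h^2$ on $\Omega$, then $f$ differs from its conditional mean by more than $ChL^2$ with conditional probability at most $e^{-L^2}$.

### B. Locating the Change of Sign

Write $m=\langle S\rangle_{a,b}$ and $y=m+z/2$. The function $y$ is increasing and convex on $(-\infty,a)$. Equation (8) reads

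$$y^2+\mathcal E=P,\qquad \mathcal E={\rm Var}\,S+\sigma m'/N. \tag{10}$$

Define

$$\Delta=\sqrt{a^2+12},\quad z_0=\frac{a-\Delta}3,\quad r=(a-z_0)_+,\quad \ell=\max(r,\eta),\quad w=\eta^{3/2}\ell^{-1/2}.$$

We have $r=0$ for $a\le-2$, and $r\ge(a+2)/2$ for $a\ge-2$. Also $w\le\eta$ and $\ell-r\le w$.

**Lemma 4.** *Suppose $q(a,b)\le1$, where $b=\infty$ is allowed. Let $t$ be the smallest number such that $t\ge\eta$ and $y(a-t)\le0$. Then $|t-\ell|\le C(q+w)$. Moreover, there is $\omega$ with $0<\omega\le\min(t/2,Cw)$ such that:*

*(a) $\langle(Y+k)_+^2\rangle_{a,b}\le\tau$ at $z=a-t-\omega$;*

*(b) if $t>\eta$, then $\langle(k-Y)_+^2\rangle_{a,b}\le\tau$ at $z=a-t+\omega$.*

*Proof.* Since $Y(z)\le1/(a-z)+z/2$, we have $t\le B:=2|a|+2$. Let $J\le CL$ be the least nonnegative integer with $2^Jt\ge B$. Consider the scales $s=2^jt$ for $0\le j\le J$. At each of them,

$$y(a-s)\le0,\qquad \gamma_s:=\frac1{N\sqrt s}\le\frac s{L^3}.$$

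For constants $c_1\le1\le C_1$ to be chosen, set

$$\Omega_s=\big\{Y(a-4s)\le-c_1\sqrt s,\ \ S'(a-4s)\le C_1/\sqrt s\big\}.$$

We prove by descending induction on $j$ that $\Omega_s$ fails with probability at most $2(J-j)e^{-L^2}$. For $j=J$ it holds for every configuration. Assume the claim at scale $s$.

*Step 1: concentration.* Apply Lemma 3 with $z_*=a-4s$ and $\vartheta=c_1\sqrt s$. If $s/2\le a-z\le2s$, then $x_i-z_*\le8(x_i-z)$. Hence on $\Omega_s$,

$$\sum_i(x_i-z_*)\big(\partial_iS(z)\big)^2\le\frac{C\,S'(z_*)}{Ns}\le\frac C{Ns^{3/2}}.$$

The same bound holds for $sS'(z)$ in place of $S(z)$. Both functions are bounded by $N$, so removing the conditioning changes their means and variances by at most $\tau$. Therefore

$${\rm Var}\,S+s^2\,{\rm Var}\,S'\le\frac C{(Ns)^2},\qquad m'\le\frac C{\sqrt s},$$

and each of the inequalities

$$|S-m|\le\frac{CL^2}{Ns},\qquad s|S'-m'|\le\frac{CL^2}{Ns} \tag{11}$$

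fails with probability at most $e^{-L^2}$ given $\Omega_s$. Now $\mathcal E'=2\,{\rm Cov}(S,S')+\sigma m''/N$ and $0\le m''\le Cm'/s$. It follows that

$$|\mathcal E|+s|\mathcal E'|\le C\gamma_s=o(s)\qquad\text{for } s/2\le a-z\le2s. \tag{12}$$

*Step 2: position.* Put $G(z)=(a-z)P(z)$. From (8),

$$G'(z)=\frac34\Big(\frac{a+\Delta}3-z\Big)(z-z_0)+\frac{q(b-a)}{(b-z)^2},\qquad G''(z)\ge\frac{a-3z}2\ge-z. \tag{13}$$

Let $z_1=a-s$. Since $G=(a-z)(y^2+\mathcal E)$ and $y(z_1)\le0$, (12) gives

$$G(z_1)\ge-Cs\gamma_s,\qquad G'(z_1)=-y^2+2syy'-\mathcal E+s\mathcal E'\le C\gamma_s. \tag{14}$$

The inequality $y(z_1)\le0$ also forces $z_1<0$, so $(a+\Delta)/3-z_1\ge c$. Comparing (13) with (14), we find

$$z_1\le z_0+C\gamma_s. \tag{15}$$

In particular, $G''\ge|z_0|/2$ on $(-\infty,z_1]$.

*Step 3: closing the induction.* Let $z_2=a-2s$. Taylor's formula and (14) give $G(z_2)\ge|z_0|s^2/4-o(s^2)$. By (10) and (12),

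$$y(z_2)\le-c_*\sqrt s. \tag{16}$$

Next, convexity and $y(z_2)\le y(z_1)\le0$ give

$$\big(s\,m'(z_2)\big)^2\le\big(y(z_1)-y(z_2)\big)^2\le y(z_2)^2-y(z_1)^2=P(z_2)-P(z_1)+o(s)\le C_*^2s.$$

The last inequality holds because the term containing $p$ is nonpositive, $q\le1$, and $b-a\ge c_0$.

The constants $c_*,C_*$ do not depend on $c_1,C_1$, which enter only the error terms. Choose $c_1=\min(1,c_*)$ and $C_1=\max(1,C_*)$. Since $L^2/(Ns)=o(\sqrt s)$, the two inequalities (11) at $z_2$ imply $\Omega_{s/2}$. This completes the induction, and Steps 1–3 also apply at the last scale $s=t$.

*Step 4: the last scale.* Take $s=t$. By (15), $t\ge\ell-C\gamma_t$. Hence $t\ge\ell/2$ and $L^3\gamma_t\le Cw$.

If $t>\eta$, then $y(z_1)=0$, so $|G'(z_1)|\le C\gamma_t$. Equation (13) then gives $|z_1-z_0|\le C(q+\gamma_t)$. If $t=\eta$, then $t\le\ell$. In both cases $|t-\ell|\le C(q+w)$.

By (16) and convexity, $y(z_1-\omega)\le-c_*\omega/\sqrt t$ for $0\le\omega\le t/2$. If $y(z_1)=0$, convexity also gives $y(z_1+\omega)\ge c_*\omega/\sqrt t$.

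Take $\omega=C'L^2\gamma_t$ with $C'$ large. Then $\omega\le t/2$ for large $N$, and $c_*\omega/\sqrt t$ exceeds the sum of $k$ and the first bound in (11). So $Y(z_1-\omega)\le-k$ except with probability $\tau$. When $t>\eta$, likewise $Y(z_1+\omega)\ge k$ except with probability $\tau$. Since $|Y|+k\le N$ at these points, (a) and (b) follow. ∎

We can now determine the ratio of the forces. Put $\Gamma(a,b)=r/(b-a+r)$.

**Proposition 5.** *For finite $b$,*

$$\delta p\ge q\,(\Gamma-Cw)-\tau.$$

*If also $q\le1$, then*

$$\delta p\le q\,\big(\Gamma+C(q+w)\big)+\tau.$$

*Proof.* The function $T\mapsto T/(b-a+T)$ is increasing on $T\ge0$, with Lipschitz constant at most $1/c_0$.

For the upper bound, apply Lemma 4 to the walls $(a,b)$. Then use Lemma 1 with $a-z=t+\omega\le r+C(q+w)$.

For the lower bound, apply Lemma 4 to the walls $(a,\infty)$. If $t>\eta$, use Lemma 1 with $a-z=t-\omega\ge r-Cw$. If $t=\eta$, then $\ell\le C\eta$ and so $r\le Cw$. In this case $\delta p\ge0$ suffices. ∎

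### C. The Force on a Single Wall

The next lemma is the differentiated form of the cubic Tracy–Widom tail. Sharp tail estimates of this kind are known [9]. We include a proof covering the range we need.

**Lemma 6.** *If $N^{-2/3}\ll\varepsilon\ll1$, then $p(-2+\varepsilon,\infty)=(1+o(1))\,\varepsilon^2/4$.*

*Proof.* Take $a=-2+\varepsilon$ and $b=\infty$. Concavity gives $np\le|\ln R(a+\varepsilon,\infty)|/\varepsilon$, so $p\le C\varepsilon^2$ by (F3). By (8),

$$\langle Y(z)^2\rangle\le\frac{C\varepsilon^2}{a-z}+\frac{m'(z)}N\qquad\text{for }0<a-z\le2\varepsilon.$$

Put $M=m'(a-2\varepsilon)$. In this range the definition of $S'$ gives $m'(z)\le4\varepsilon^2M/(a-z)^2$. Hence

$$\varepsilon M\le y(a-\varepsilon)-y(a-2\varepsilon)\le C(\varepsilon+M/N)^{1/2},$$

which implies $M\le C\varepsilon^{-1/2}$.

Fix $\alpha\in(0,1)$. We now have $m'/N=o(\varepsilon)$ for $a-z\ge\alpha\varepsilon/2$. Equation (8) at $z=a-\varepsilon/2$ gives the lower bound $p\ge(1-o(1))\varepsilon^2/4$. We also have

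$$\langle Y(a-\varepsilon)^2\rangle\le C\varepsilon,\qquad \langle S'(a-\alpha\varepsilon)^2\rangle\le C_\alpha/\varepsilon. \tag{17}$$

For the second bound, use convexity to bound $S'(a-\alpha\varepsilon)$ by the difference quotient of $Y$ on $[a-\alpha\varepsilon,\,a-\alpha\varepsilon/2]$.

For the upper bound, let $Z$ be the largest $z\le a-\alpha\varepsilon$ with $Y(z)\le0$, and put $T=a-Z$. Implicit differentiation gives $\partial_iZ\ge0$ and $\sum_i\partial_iZ\le1$ almost everywhere. Apply (6) to $V_i=T/(x_i-Z)$, for which $V_-=1$ and $|\partial V_i/\partial Z|\le1/(\alpha\varepsilon)$. This yields

$$p\le\big\langle T(1-Z^2/4)+T\,Y(Z)^2+T\,S'(Z)/N\big\rangle+\frac1{n\alpha\varepsilon}.$$

The three terms in the average satisfy

$$T\Big(1-\frac{Z^2}4\Big)\le T(\varepsilon-T),\qquad T\,Y(Z)^2\le\alpha\varepsilon\,Y(a-\varepsilon)^2,\qquad \frac{T\,S'(Z)}N\le\alpha T^2+\frac{S'(a-\alpha\varepsilon)^2}{\alpha N^2}.$$

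The middle bound holds because $Y(Z)\ne0$ only when $T=\alpha\varepsilon$ and $Y(a-\varepsilon)\le Y(Z)<0$. Using (17) and $N^2\varepsilon^3\to\infty$, we obtain

$$p\le\frac{\varepsilon^2}{4(1-\alpha)}+C\alpha\varepsilon^2+o(\varepsilon^2).$$

Let $\alpha\to0$. ∎

## III. Moving the Wall: the Joint Distribution of the Two Extremes

### A. Reduction from Two Walls to One

By (5) and Proposition 5, $\Lambda$ is nearly constant along curves with $db/da=\Gamma$. For $a\ge-2$ define

$$e(a)=\frac{a+2\Delta}3,\qquad \kappa(a)=\Big(\frac{32}{\Delta^2(a+\Delta)}\Big)^{1/3},$$

and put $e=2$, $\kappa=1$ for $a\le-2$. In our units, $e(a)$ is the right edge of the constrained density found in [1]. For $a=-2+\varepsilon\ge-2$, one checks that

$$e-a+r=\Delta,\qquad \frac{de}{da}=\frac r\Delta,\qquad \frac{d\kappa}{da}=-\frac{\kappa r}{\Delta^2}, \tag{18}$$

$$e=2+\varepsilon^2/16+O(\varepsilon^3),\qquad \kappa=1+O(\varepsilon^2). \tag{19}$$

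**Theorem 3.** *For every $A>0$ there are $C,d_0>0$ such that the following holds for all large $N$. Let $a=-2+\varepsilon\in[-2,A]$ and $|d|\le d_0$. Put $\bar d=|d|+\eta$ and*

$$\rho=C\big[(\varepsilon+\bar d)\,\bar d^{\,3/2}+\bar d\,\eta+\varepsilon^{1/2}\eta^{3/2}\big].$$

*Then*

$$\Lambda(-\infty,\,2-d-\rho)-e^{-L^2/2}\ \le\ \Lambda\big(a,\ e(a)-\kappa(a)d\big)\ \le\ \Lambda(-\infty,\,2-d+\rho)+e^{-L^2/2}.$$

*Proof.* Take $c_0=\frac12\min_{[-2,A]}(e(a)-a)>0$ and $a_*=-2-4\bar d$. We first show that a wall at $a_*$ has negligible effect:

$$\Lambda(-\infty,b)-\tau\le\Lambda(a_*,b)\le\Lambda(-\infty,b)\qquad\text{for }b\ge2-2\bar d. \tag{20}$$

The upper bound is (F1). For the lower bound, translate the gas confined to $(-\infty,b]$ by $h=3\bar d$. Its density becomes that of the gas confined to $(-\infty,b+h]$, multiplied by the increasing factor $\exp(\beta Nh\sum_i x_i/2)$ and renormalized. By (F1) and (F3),

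$${\rm Prob}[x_1<a_*\mid x_N\le b]\le\frac{{\rm Prob}[x_1<-2-\eta]}{{\rm Prob}[x_N\le2+\eta]}\le Ce^{-cL^3}.$$

Since $\Lambda(a_*,b)\ge\ln R(a_*,b)$, this proves (20).

Now move the left wall through the positions $s\in[a_*,a]$. Move the right wall along one of the two curves

$$b_\pm(s)=e(s)-\kappa(s)D_\pm(s),\qquad D_\pm(s)=d\pm C_2\int_s^a\big(\bar d^{\,3/2}+w(s')\big)\,ds',$$

where $C_2$ is a large constant chosen below. We have $w=\eta$ for $s\le-2$, and $w\le C\eta^{3/2}(s+2)^{-1/2}$ for $s>-2$. Hence $|D_\pm-d|\le\rho$ for a suitable constant in $\rho$.

Once $C_2$ is fixed, taking $d_0$ small and $N$ large ensures that $\rho\le\bar d$, $a_*\ge-3$ and $b_\pm(s)\ge s+c_0$. In particular $|D_\pm|\le2\bar d$.

By (18), $\Gamma(s,b_\pm)=r/(\Delta-\kappa D_\pm)$ for $s\ge-2$, while $\Gamma=0$ for $s\le-2$. Expanding in $D_\pm$ gives

$$\frac{db_\pm}{ds}-\Gamma(s,b_\pm)=\pm C_2\,\kappa\,\big(\bar d^{\,3/2}+w\big)+O(\bar d^{\,2}). \tag{21}$$

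By (5),

$$\frac d{ds}\Lambda\big(s,b_\pm(s)\big)=n\Big(q\,\frac{db_\pm}{ds}-\delta p\Big). \tag{22}$$

Along $b_-$, the lower bound in Proposition 5 and (21) show that (22) is at most $\tau$ when $C_2$ is large. Integrating and using (20) proves the upper bound in the theorem.

Along $b_+$, the initial value of $\Lambda$ is at least $-CN^2\bar d^{\,3}$, by (20) and (F3). As long as $\Lambda$ has not fallen more than $1$ below its initial value, Lemma 2 gives $q\le C_3\bar d^{\,3/2}$. Here $C_3$ is independent of $C_2$, and $q\le1$ if $d_0$ is small.

For $C_2$ large in terms of $C_3$, the upper bound in Proposition 5 then shows that (22) is at least $-\tau$. By continuity, the fall by $1$ never occurs. Integrating and using (20) proves the lower bound. ∎

For $d=O(N^{-2/3})$ we have $\rho=O(L^3/N)$, which is far below the Tracy–Widom width. Thus, for every sequence $a\in[-2,A]$ and every fixed $x$,

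$${\rm Prob}\big[x_N\le e(a)+\kappa(a)\,xN^{-2/3}\ \big|\ x_1\ge a\big]\to F_\beta(x). \tag{23}$$

For example, conditioned on positive definiteness, $\lambda_{\max}$ has Tracy–Widom fluctuations about $\sqrt{8N/3}$, with width multiplied by $\kappa(0)=2^{2/3}/\sqrt3$. For fixed $a$ this is the behavior expected from edge universality [12]. What we need below is the uniformity as the wall approaches the edge.

### B. The Threshold for Independence

*Proof of Theorem 2.* Put $\varepsilon=u\sqrt{2/N}$ and $\varepsilon'=v\sqrt{2/N}$. Then $\eta\ll\varepsilon\ll1$ and $N^{-2/3}\ll\varepsilon'\le\varepsilon$. With $a=-2+\varepsilon$,

$$-\ln X_N=\Lambda(-\infty,2-\varepsilon')-\Lambda(a,2-\varepsilon').$$

Write $2-\varepsilon'=e(a)-\kappa(a)d$. By (19), $d=\varepsilon'+\varepsilon^2/16+O(\varepsilon^3)$. In Theorem 3 we have $\bar d=O(\varepsilon)$, so $\rho=o(\varepsilon^2)$. Reflection symmetry and Lemma 6 now give

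$$-\ln X_N=(1+o(1))\int_{\varepsilon'}^{\varepsilon'+(1+o(1))\varepsilon^2/16}\frac{\beta N^2s^2}8\,ds+O\big(e^{-L^2/2}\big).$$

The integral is at least $cN^{-2/3}$, so the additive error can be absorbed. Integrating and returning to $u,v$ gives (4). ∎

*Proof of Theorem 1.* For (a), assume $u\ge v$ by symmetry. Then $u$ is bounded away from zero, $u\ll N^{1/6}$, and $u^2\ll v\sqrt N$. Theorem 2 applies and gives the stated limit.

For (b), (19) gives $e(a)=2+\frac18s^2N^{-2/3}+O(1/N)$ and $\kappa(a)\to1$. The claim follows from (23) and the continuity of $F_\beta$.

For the two equivalences, we may assume $u\ge v$. Passing to subsequences, we may also assume that $\Pi_N$ and $vN^{1/6}$ have limits in $[0,\infty]$. We use the monotonicity of $X_N$ from (F1).

*Case 1: $vN^{1/6}\to\infty$.* Here $\Pi_N\sim uv$. Fix $c>0$.

- If $uv\le c$ eventually, compare with the pair $(c/v,v)$. Part (a) gives $\liminf X_N\ge e^{-\beta c^2/32}$.
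- If $uv\ge c$ eventually, compare with $(c/v',v')$, where $v'=\min(v,\sqrt c)$. Part (a) gives $\limsup X_N\le e^{-\beta c^2/32}$.

Since $c$ is arbitrary, both equivalences follow in this case.

*Case 2: $vN^{1/6}$ is bounded.* Then $\Pi_N$ is comparable to $uN^{-1/6}+N^{-1/3}$. Choose $x<0$ with $v\le-xN^{-1/6}/\sqrt2$, and fix $s>0$.

- If $u\le sN^{1/6}$ eventually, part (b) gives $\liminf X_N\ge F_\beta(x-s^2/8)/F_\beta(x)$. This is positive and tends to $1$ as $s\to0$.
- If $u\ge sN^{1/6}$ eventually, part (b) gives $\limsup X_N\le F_\beta(-s^2/8)/F_\beta(0)$. This is less than $1$ and tends to $0$ as $s\to\infty$.

Both equivalences follow in this case too. ∎

## IV. Comparison with Earlier Formulas

The constant $1/32$ can be checked from both ends of the range of depths. Neither check is used in the proofs.

First take the symmetric walls $z_1=-z_2=-\sqrt2(1-\varepsilon/2)$ in the formulas of [1]. Expansion gives

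$$\Psi=\frac{\varepsilon^3}{12}+O(\varepsilon^5),\qquad \theta=\frac{\varepsilon^3}{24}-\frac{\varepsilon^4}{256}+O(\varepsilon^5).$$

With $\varepsilon=u\sqrt{2/N}$ and $u$ fixed, $\beta N^2(\Psi-2\theta)\to\beta u^4/32$. Theorem 1(a) therefore shows that the corrections omitted from (2) cancel in this ratio, up to $o(1)$.

Second, take $\beta=2$ and walls at fixed depths $x,x'$ in Tracy–Widom units. Bornemann's expansion [5] gives

$$-\ln X_N\sim\tfrac14N^{-2/3}\,(\ln F_2)'(-x)\,(\ln F_2)'(-x').$$

Inserting the tail $(\ln F_2)'(-x)\sim x^2/4$ formally gives $u^2v^2/16$, in agreement with Theorem 2.

For every $\beta\ge1$, Theorem 2 and monotonicity also give, for large $N$,

$$0\le-\ln X_N(u,v)\le\beta N^{-2/3}(\ln N)^{12}\qquad\text{for all }u,v\le N^{-1/6}(\ln N)^3.$$

By [5], the power $N^{-2/3}$ here cannot be improved when $\beta=2$.

Finally, the condition $v\gg N^{-1/6}$ in Theorem 2 cannot be dropped. Take $v=0$ and $u=sN^{1/6}$. The limit of $-\ln X_N$ in Theorem 1(b) is of order $s^2$ for small $s$, whereas (4) would give order $s^6$.

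## V. Conclusions

For the Gaussian ensembles with fixed $\beta\ge1$ we have proved three results.

(i) For walls at depths $u,v\ge0$, the two-wall probability factorizes asymptotically exactly when $(u+N^{-1/6})(v+N^{-1/6})\to0$. The limits on this threshold are explicit.

(ii) Formula (4) gives $\ln X_N$ with vanishing relative error when the smaller depth is much larger than $N^{-1/6}$ and the larger depth $u$ satisfies $N^{-1/6}(\ln N)^2\ll u\ll\sqrt N$.

(iii) A wall at any depth $O(\sqrt N)$ changes the law of the opposite extreme, near its displaced edge, by an explicit shift and dilation, with the error stated in Theorem 3.

One corner of the parameter range is not settled. When both depths are $O(N^{-1/6}(\ln N)^2)$, we bound the small correction to independence but do not find its leading term. The shift in (19) equals $p/4$ to leading order. This suggests that Bornemann's formula holds for general $\beta$, with $F_\beta$ in place of $F_2$ and $1/(2\beta)$ in place of $1/4$. We leave this as a conjecture.

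## References

[1] D. S. Dean and S. N. Majumdar, Phys. Rev. E **77**, 041108 (2008); arXiv:0801.1730.

[2] C. A. Tracy and H. Widom, Commun. Math. Phys. **159**, 151 (1994); **177**, 727 (1996).

[3] J. A. Ramírez, B. Rider and B. Virág, J. Amer. Math. Soc. **24**, 919 (2011).

[4] P. Bianchi, M. Debbah and J. Najim, Electron. Commun. Probab. **15**, 376 (2010).

[5] F. Bornemann, J. Math. Phys. **51**, 023514 (2010).

[6] G. Borot, B. Eynard, S. N. Majumdar and C. Nadal, J. Stat. Mech. P11024 (2011).

[7] G. Borot and A. Guionnet, Commun. Math. Phys. **317**, 447 (2013).

[8] M. Ledoux and B. Rider, Electron. J. Probab. **15**, 1319 (2010).

[9] J. Baslingker, R. Basu, S. Bhattacharjee and M. Krishnapur, arXiv:2405.12215; see also J. Baslingker, arXiv:2610.11239.

[10] K. Johansson, Duke Math. J. **91**, 151 (1998).

[11] S. Karlin and Y. Rinott, J. Multivariate Anal. **10**, 467 (1980); R. L. Dykstra and J. E. Hewett, Ann. Statist. **6**, 235 (1978).

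[12] P. Bourgade, L. Erdős and H.-T. Yau, Commun. Math. Phys. **332**, 261 (2014).

[13] M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001).

[14] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).
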